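# Against the Chain: Sparse Random Walks as a Worst Case for Dependency-Following Generation under a Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A generation order can follow the dependencies in the data, or it can be drawn at random, as in masked diffusion. OrderGPT argues for the first choice by exhibiting Markov chains on which the chain order beats random orders when the softmax has only $C$ features. We show that, in the same model, this comparison reverses on typical sparse chains. Consider a slightly smoothed random walk on a random $d$-regular graph with $V$ vertices, where $C\ge2$, $C^3\log^{17}V\le d=V^{o(1)}$, and the walk has length at least $\log^2V$. With high probability, the best achievable perplexity is $(1-o(1))V$ in the chain order, $d^{2+o(1)}$ in a uniformly random order, and $d^{1+o(1)}$ in the best order. Following the dependencies is then asymptotically no better than guessing. We also prove a minimax theorem for long Markov chains, not necessarily time-homogeneous, at fixed width and with one extra feature for the learner. Among order-selection rules that are invariant under renaming each variable's symbols, the smallest worst-case regret is $(\tfrac12+o(1))\log V$ per variable. The uniformly random order attains this value, and the chain order incurs twice as much.

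## 1 Introduction

Every generation order factorizes a joint distribution exactly, but a model of limited capacity fits some factorizations better than others. A natural principle is to follow the dependencies, so that each variable is predicted from an informative neighbor. Shi et al. (2026) reach this conclusion from controlled comparisons. OrderGPT (Yang, Lyu and Hu, 2026) turns it into an algorithm: its Spectral Teacher recovers a dependency path from attention, and the model then generates along that path.

The theory behind OrderGPT has two steps. First, there exist stationary reversible Markov chains on which a narrow softmax has lower loss in the chain order than in random orders. Second, spectral sorting recovers the chain when attention is aligned with it. The first step is only an existence statement. A guarantee for the method would require the chain order to be competitive on all chains, or at least on typical ones.

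We show that the first extension is false, and that the second is false for random sparse chains. A narrow softmax can point at one symbol, and it can spread its mass uniformly, but it cannot single out a large unstructured set. On a sparse graph, the next vertex ranges over such a set, whereas a vertex between two nearby revealed vertices is usually determined. The chain order therefore poses a hard problem at every step, while a random order mostly poses easy ones.

We bound the loss of every order on these walks from both sides, by counting the variables that are not revealed between two nearby ones. Table 1 lists the main consequences. For each fixed length, the same walks asymptotically attain the largest disadvantage that the chain order can have on any stationary reversible chain.

| Generation order | Best achievable perplexity |
|---|---|
| Chain order, in either direction | $(1-o(1))V$ |
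| Uniformly random order | $d^{2+o(1)}$ |
| Best fixed order | $d^{1+o(1)}$ |
| Any order, with unlimited width | $d^{1+o(1)}$ |

**Table 1.** Smoothed walks on a random $d$-regular graph, with $C\ge2$ features, $C^3\log^{17}V\le d=V^{o(1)}$, and length $D\ge\log^2V$. The entries hold with probability $1-o(1)$ over the graph.

We then ask whether some other use of dependency information gives a better worst-case guarantee. For rules that ignore the names of symbols, the answer is no to leading order: on long, possibly time-inhomogeneous chains at fixed width, the uniformly random order has minimax regret.

## 2 Preliminaries

**Capacity model.** We use the model of Yang, Lyu and Hu. The data are $X_1,\dots,X_D\in[V]$, with law $P$. A *head* of width $C$ is a pair $\theta=(U,b)\in\mathbb R^{V\times C}\times\mathbb R^V$. It predicts $\operatorname{softmax}(U\phi+b)$, where $\phi\in\mathbb R^C$ is an arbitrary function of the target position and the revealed prefix.

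For a distribution $\mu$ on orders, $R_C(P,\mu)$ is the infimum of the expected log-loss per variable, with one head shared by all predictions. We identify an order with its point mass. We write $\rho=(1,\dots,D)$ for the chain order, $\mathrm{Unif}$ for the uniform distribution on orders, and $L=\log V$. Logarithms are natural. Uniform guessing gives $R_C\le L$.

**Sparse walks.** For even $d$, draw independent uniform permutations $\sigma_1,\dots,\sigma_{d/2}$ of $[V]$, and put $\sigma_{-s}=\sigma_s^{-1}$. This is the permutation model of a random $d$-regular multigraph. Define

$$
T_0(a,x)=\frac{|\{s:\sigma_s(a)=x\}|}{d},\qquad
T(a,x)=(1-\varepsilon)T_0(a,x)+\frac{\varepsilon}{V},\qquad 0<\varepsilon\le V^{-5}. \tag{1}
$$

The *sparse walk* starts uniformly and has transition matrix $T$. Like the OrderGPT example, it is stationary and reversible, and it has full support.

**Theory of generation orders.** Kim et al. (2025) show that infilling can be computationally harder than prediction in a natural order. Yang, Lyu and Hu prove a representational separation in the same direction, with a positive gap whose size is left open. Our separation is also representational, but it runs in the opposite direction and has the largest possible size. Appendix B discusses further work.

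## 3 Narrow Heads Reverse the Order Preference

We first describe the loss of an arbitrary order on a sparse walk. We then compare the example with general reversible chains and apply the Spectral Teacher to it.

### 3.1 Long Spans Determine the Loss

When position $t$ is predicted, let $i$ and $j$ be its distances to the nearest revealed positions on its left and right. A distance is $\infty$ if that side is empty. We call $(i,j)$ the *gaps* of $t$ and $i+j$ its *span*. Let $N_m(\pi)$ count the positions whose span under $\pi$ exceeds $m$.

**Proposition 1 (Informal).** *Let $C\ge2$ and $C^3L^{17}\le d\le\sqrt V$. There are integers $m\le m'\le m+2$, both within $2$ of $\log_dV$, such that with high probability every order satisfies*

$$
\frac{N_{m'}(\pi)}{D}L-o(1)\;\le\;R_C(P,\pi)\;\le\;\frac{N_m(\pi)}{D}L+o(1).
$$

Thus a short span is almost free, and a long span costs as much as guessing. Theorem A.1 gives the formal statement, which also covers random orders.

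Call $\pi$ an *interval order* if every variable after the first is adjacent to one already revealed. These are the orders that always supply a neighbor, and they include both chain directions. All their spans are infinite, so their loss is $L-o(1)$. In a long sequence revealed in random order, only about a $2/(m+1)$ fraction of the spans are long.

The smallest number of long spans is attained by the *anchored order*

$$
1,\quad m+1,\,2,\dots,m,\quad 2m+1,\,m+2,\dots,2m,\quad\dots \tag{2}
$$

which jumps $m$ steps ahead and then fills in the skipped positions. Its last jump is to $D$. This order has Kendall's $\tau\ge1-4/D$ with the chain order. Near-perfect rank agreement is therefore compatible with the difference between the first and third rows of Table 1.

### 3.2 The Reversal Is Extremal

Write $h_n=\sum_{k\le n}1/k$. Every stationary reversible chain satisfies

$$
R_C(P,\rho)\le\frac{D}{2h_D-1}\,R_C(P,\mathrm{Unif}). \tag{3}
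$$

For each fixed $D$, sparse walks attain this ratio as $V\to\infty$ (Proposition A.1).

The failure of the chain order persists until the width is proportional to the degree. Its loss is $(1-o(1))L$ whenever $C=o(d)$, whereas $2d$ features remove its excess loss as $\varepsilon\to0$ (Proposition A.2).

Exact rank calculations cannot detect this behavior. If a full-support stationary reversible chain is exactly representable in any order, then it is exactly representable in the chain order with the same head (Proposition A.3). The chain order thus minimizes the width needed for zero error even when its loss at smaller widths is nearly maximal.

### 3.3 Correct Recovery Selects the Wrong Order

If attention meets OrderGPT's alignment condition for the dependency path, their recovery theorem returns the chain order or its reversal.

The same happens under a natural idealization of random-order attention. By the Markov property, an optimal predictor needs only the nearest revealed variable on each side. If it attends equally to these two, the reciprocal attention graph has weight $1/(k(k+1))$ at distance $k$, and Fiedler sorting recovers the chain exactly (Proposition A.4).

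In either case the Teacher identifies the dependencies correctly. In the regime of Table 1, adopting its order raises the best achievable perplexity from $d^{2+o(1)}$ to $(1-o(1))V$.

## 4 Random Order Is Minimax among Label-Free Rules

A different teacher might use richer dependency information. An *order rule* assigns to each $P$ a distribution $\mu_P$ on orders. We call it *label-free* if $\mu_P$ is unchanged when each variable's symbols are renamed by a separate bijection. This includes every rule computed from the conditional-independence graph, from joint entropies or conditional mutual informations, or from the idealized attention above.

We measure regret against the best fixed order:

$$
\operatorname{Reg}_C(P,\mu)=R_{C+1}(P,\mu)-\min_\pi R_C(P,\pi). \tag{4}
$$

The extra feature allows the learner to fall back on the uniform distribution.

**Proposition 2 (Informal).** *Fix $C\ge2$, and let $V\to\infty$ with $D\ge L^2$. Over full-support Markov chains, not necessarily time-homogeneous, every label-free rule has worst-case regret at least $(\frac12-o(1))L$. The uniformly random order has regret below $\frac12L$ on every chain. The chain order has worst-case regret $(1-o(1))L$.*

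The upper bound follows from an identity. Against any fixed order, a random order has a larger left or right gap at exactly $(D-1)/2$ positions in expectation. The lower bound uses two chains that differ only in the names of their symbols but must be generated in opposite directions. Theorem A.2 proves both bounds.

## 5 Discussion

OrderGPT's existence theorem remains valid, but it cannot be extended to all reversible chains or to typical sparse ones. Under a softmax bottleneck, a good order depends on the shapes of the conditionals as well as on which variables interact.

Our results concern population loss with an unrestricted encoder. They are asymptotic, and the two-feature predictor uses large logits, which is why the smoothing in (1) is small. They do not contradict OrderGPT's experiments.

The minimax lower bound uses a shared head and time-inhomogeneous chains. Attention in a trained network need not be label-free, so it could carry information that the bound excludes. A teacher with a better worst-case guarantee than random order would have to use such information.

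# Supplementary Material

## A Formal Statements and Complete Proofs

### A.1 Setup and standard tools

Let $\mathcal E_\theta=\{\operatorname{softmax}(U\phi+b):\phi\in\mathbb R^C\}$. For a target $X$ and side information $Y$, put

$$
\ell_\theta(X\mid Y)=\mathbb E\inf_{q\in\mathcal E_\theta}\mathbb E[-\log q(X)\mid Y].
$$

This quantity is nonnegative, and more side information cannot increase it. Let $S_\pi(t)$ be the set of positions revealed before $t$. Since $\phi$ is chosen separately for each history,

$$
R_C(P,\mu)=\inf_\theta\ \mathbb E_{\pi\sim\mu}\,\frac1D\sum_{t=1}^D\ell_\theta(X_t\mid X_{S_\pi(t)}). \tag{A.1}
$$

For a Markov chain, the term for $t$ depends on $\pi$ only through the gaps $(i,j)$. It is nondecreasing in each gap, because the farther variables can be added to the nearer ones without changing the conditional law. For a stationary chain it does not depend on $t$, and we write it as $\ell_\theta(i,j)$, extending the chain to all integer times. Reversibility gives $\ell_\theta(i,j)=\ell_\theta(j,i)$.

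We use three published results.

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $N\ge v$ real polynomials of degree at most $g$ in $v$ variables has at most $(8egN/v)^v$ sign patterns in $\{-,0,+\}^N$.

**Halfspaces** (Cover, 1965). Open halfspaces cut at most $2\sum_{i\le k}\binom{n-1}{i}\le n^{k+1}$ subsets from $n\ge2$ points in $\mathbb R^k$.

**Concentration** (Maurey, 1979). Let $\Phi$ be a function of $r$ independent uniform permutations of $[n]$. If a transposition in any one of them changes $\Phi$ by at most $c$, then

$$
\Pr(\Phi\ge\mathbb E\Phi+s)\le\exp\!\left(-\frac{s^2}{2rnc^2}\right). \tag{A.2}
$$

This is Azuma's inequality for the martingale that exposes the $rn$ values one at a time.

### A.2 Cross-entropy and halfspace discrepancy

For a distribution $p$ on $[n]$ and a family $\mathcal H$ of subsets containing $\varnothing$, define

$$
\delta_{\mathcal H}(p)=\max_{B\in\mathcal H}\left(p(B)-\frac{|B|}{n}\right)\ge0.
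$$

**Lemma A.1 (reduction to finitely many families).** *Let $n\ge\max(22,C+3)$. There is a collection of at most $n^{(C+2)^2n}$ families with the following properties.*

*(a) Every width-$C$ head on $[n]$ has a family $\mathcal H$ in the collection such that, for all $p$ and all $q\in\mathcal E_\theta$,*

$$
-\sum_xp(x)\log q(x)\ge\log n-\frac1n-2\delta_{\mathcal H}(p)\log n.
$$

*(b) For every $\mathcal H$ in the collection, every $p$, and a uniform permutation $\tau$ of $[n]$,*

$$
\mathbb E\,\delta_{\mathcal H}(p\circ\tau^{-1})\le\|p\|_2\sqrt{(C+2)\log n}.
$$

**Proof.** Put $k=C+1$. Each set $\{x:q(x)>y\}$ is cut by an open halfspace from the points $(U_x,b_x)\in\mathbb R^k$. There are finitely many such sets, and each can be cut by a hyperplane that misses all the points. They therefore all remain halfspace cuts after a small perturbation of the points into general position. Let $\mathcal H$ consist of all halfspace cuts of the perturbed points. Then $|\mathcal H|\le n^{C+2}$.

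We count these families as Goodman and Pollack (1986) count order types. The orientations of the $(k+1)$-tuples determine the Radon partitions, and hence determine $\mathcal H$. These orientations are the signs of $n^{k+1}$ polynomials of degree at most $k$ in $kn$ variables. There are at most $(8en^k)^{kn}\le n^{k(k+1)n}$ possibilities.

For (a), let $f=\log\max(nq,1/n)$. This function takes values in $[-\log n,\log n]$, and its superlevel sets lie in $\mathcal H$. Integrating over the levels and applying Jensen's inequality gives

$$
\mathbb E_p\log(nq)\le\mathbb E_pf\le\frac1n\sum_xf(x)+2\delta_{\mathcal H}(p)\log n
\le\log\!\left(1+\frac1n\right)+2\delta_{\mathcal H}(p)\log n.
$$

For (b), fix $B$ of density $\eta=|B|/n$, and let $I_x=\mathbf 1\{\tau(x)\in B\}$. Any product of $s$ distinct indicators has mean at most $\eta^s$. For $\lambda\ge0$, the expansion of

$$
e^{\lambda\sum_xp(x)I_x}=\prod_x\bigl(1+(e^{\lambda p(x)}-1)I_x\bigr)
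$$

has nonnegative coefficients. Its mean is therefore at most the mean for independent Bernoulli$(\eta)$ variables, which is at most $\exp(\lambda\eta+\lambda^2\|p\|_2^2/8)$ by Hoeffding's lemma. Bounding the maximum over $B$ by a sum gives

$$
\mathbb E\,\delta_{\mathcal H}(p\circ\tau^{-1})\le\frac{\log|\mathcal H|}{\lambda}+\frac{\lambda\|p\|_2^2}{8}.
$$

Optimizing over $\lambda>0$ proves (b). ∎

### A.3 The loss of every order on a sparse walk

**Theorem A.1 (span law).** *Let $C\ge2$ and $Q=C^3L^{17}$, and let $d$ be even with $Q\le d\le\sqrt V$. Set*

$$
m=\lfloor\log_d(V/Q)\rfloor,\qquad m'=\lceil\log_d(VQ)\rceil-1.
$$

*With probability $1-O(1/L)$ over the graph, the sparse walk satisfies, for all $D$ and all distributions $\mu$ on orders,*

$$
\frac{\mathbb E_\mu N_{m'}}{D}L-O(1/L)\le R_C(P,\mu)\le R_2(P,\mu)\le\frac{\mathbb E_\mu N_m}{D}L+O(1/L). \tag{A.3}
$$

*The implied constants are absolute.*

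Here $1\le m\le m'\le m+2$. If no power of $d$ lies strictly between $V/Q$ and $VQ$, then $m=m'$, and (A.3) determines every loss to within $O(1/L)$.

In the proof we may assume that $V$ is large, so that $m'+1\le L$. A $T_0$-walk is generated by a uniform starting vertex and a uniform word in the letters $\pm1,\dots,\pm d/2$. Write $w(a)$ for the endpoint of the word $w$ started at $a$. A word is *reduced* if no letter is followed by its negative. A uniform word of length $k$ fails to be reduced with probability at most $k/d$.

**Lemma A.2 (word collisions).** *Let $w\ne w'$ be words of length $k\le V/4$, with $w$ reduced. For every vertex $a$,*

$$
\Pr\bigl(w(a)=w'(a)\bigr)\le6k^2/V.
$$

**Proof.** We use the exposure argument of Broder and Shamir (1987). The word $w'$ followed by the inverse of $w$ reduces to a nonempty word of length at most $2k$, and a collision means that this word fixes $a$. Follow its trajectory $a=a_0,a_1,\dots$, exposing permutation values as they are needed.

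If $a_0,\dots,a_{s-1}$ are distinct, reducedness ensures that the value needed at step $s$ has not been exposed. It is uniform on at least $V/2$ vertices, so it repeats a vertex with probability at most $2s/V$. A fixed point requires a repetition, and $\sum_{s\le2k}2s/V\le6k^2/V$. ∎

**Proof of Theorem A.1: short spans.** Call $(a,c)$ *$k$-unique* if exactly one word of length $k$ leads from $a$ to $c$. For a given graph, let $u_k$ be the probability that the endpoints of a $k$-step $T_0$-walk are not $k$-unique. Two words with the same endpoints can be extended by a common letter, so $u_k$ is nondecreasing. Lemma A.2 gives

$$
\mathbb Eu_m\le\frac md+\frac{6m^2d^m}{V}\le\frac{7L^2}{Q}.
$$

Hence $u_m\le7L^3/Q$ with probability at least $1-1/L$.

Use the head $U_x=(\cos(2\pi x/V),\sin(2\pi x/V))$, $b=0$. The feature $\phi=0$ has loss $L$ on every symbol. Since $1-\cos(2\pi/V)\ge8/V^2$, the feature $\phi=V^3U_x$ has loss at most $Ve^{-8V}$ on $x$. Its loss on any symbol is at most $2V^3+L$.

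Suppose the span is $k\le m$. If the two nearest revealed vertices form a $k$-unique pair, point to the vertex that the unique word visits at the target position. Otherwise use $\phi=0$. A smoothing jump occurs inside the span with probability at most $m\varepsilon$. Therefore

$$
\ell_\theta(i,j)\le u_mL+Ve^{-8V}+m\varepsilon(2V^3+L)=O(1/L)\qquad(i+j\le m).
$$

Using $\phi=0$ on all longer spans proves the upper bound in (A.3).

**Long bridges are spread out.** Put $M=m'+1$, so that $d^M\ge VQ$. Fix $i,j\ge1$ with $i+j=M$, and consider a $T_0$-walk $X_{-i},\dots,X_j$. Let $p$ be the conditional law of $X_0$ given the graph and the two endpoints. Then

$$
p(X_0)=T_0^i(X_{-i},X_0)\cdot T_0^j(X_0,X_j)\cdot\frac1{T_0^M(X_{-i},X_j)}. \tag{A.4}
$$

Averaging over the graph and the walk gives $\mathbb E\|p\|_2^2=\mathbb E\,p(X_0)$.

Each of $X_{-i}$ and $X_0$ is uniform and independent of the pair consisting of the graph and the word. Conditional on any reduced word, Lemma A.2 therefore bounds the means of the first two factors in (A.4) by $\alpha_i$ and $\alpha_j$, where

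$$
\alpha_k=d^{-k}+6M^2/V.
$$

For every graph, the third factor has mean at most $V$, since each possible pair of endpoints contributes $1/V$. Moreover,

$$
\alpha_i\alpha_jV\le\frac{V}{d^M}+\frac{12M^2}{d}+\frac{36M^4}{V}\le\frac{49L^2}{Q}.
$$

Use $p(X_0)\le p(X_0)^{1/3}$, and apply Hölder's inequality on the event that the word is reduced. This gives

$$
\mathbb E\|p\|_2^2\le\frac Md+(\alpha_i\alpha_jV)^{1/3}=O\!\left(\frac1{CL^5}\right). \tag{A.5}
$$

**One family of halfspaces.** Fix a family $\mathcal H$ from Lemma A.1 with $n=V$. Let $\Phi_{\mathcal H}$ be the mean of $\delta_{\mathcal H}(p)$ over the walk, viewed as a function of the graph.

Conjugating all the $\sigma_s$ by an independent uniform permutation $\tau$ preserves their joint law and replaces $p$ by $p\circ\tau^{-1}$. Lemma A.1(b) and (A.5) yield

$$
\mathbb E\Phi_{\mathcal H}\le\sqrt{(C+2)L\,\mathbb E\|p\|_2^2}=O(L^{-2}).
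$$

**All heads at once.** We can write

$$
\Phi_{\mathcal H}=\max_{B:[V]^2\to\mathcal H}\ \mathbb E_{\mathrm{walk}}\left[\mathbf 1\{X_0\in B(X_{-i},X_j)\}-\frac{|B(X_{-i},X_j)|}{V}\right].
$$

A transposition in one permutation changes four of the $Vd$ values $\sigma_s(a)$, counting those of its inverse. Each step of the walk uses a uniformly distributed pair $(s,a)$. With the start and the word held fixed, the walk therefore changes with probability at most $4M/(Vd)$. The integrand lies in $[-1,1]$, so $\Phi_{\mathcal H}$ changes by at most $8M/(Vd)$. By (A.2),

$$
\Pr\bigl(\Phi_{\mathcal H}\ge\mathbb E\Phi_{\mathcal H}+L^{-2}\bigr)
\le\exp\!\left(-\frac{Vd}{64M^2L^4}\right)\le\exp\!\left(-\frac{C^3L^{11}V}{64}\right).
$$

There are at most $\exp((C+2)^2VL)$ families and fewer than $M$ pairs $(i,j)$. With probability at least $1-e^{-V}$, all of them satisfy $\Phi_{\mathcal H}=O(L^{-2})$. On this event, Lemma A.1(a) shows that every width-$C$ head has loss at least $L-O(1/L)$ on each of these bridges.

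**Smoothing and longer spans.** The law of an $M$-step $T$-walk dominates $(1-\varepsilon)^M$ times the law of a $T_0$-walk. Losses are nonnegative, so the bound $L-O(1/L)$ also holds for $T$.

Any pair of gaps with span at least $M$, finite or infinite, dominates a pair with sum $M$. Monotonicity gives

$$
\ell_\theta(i,j)\ge L-O(1/L)\qquad(i+j>m')
$$

for every width-$C$ head. Substituting this into (A.1) proves the lower bound. ∎

The last inequality holds for each pair of gaps separately. The lower bound thus remains valid even if every target position and revealed set has its own head.

### A.4 Counting spans

**Lemma A.3 (three kinds of order).** *Let $D\ge2$ and $m\ge1$. Every interval order has $N_m=D$. The minimum of $N_m$ is $1+\lceil(D-1)/m\rceil$, and the anchored order attains it. Finally,*

$$
\mathbb E_{\mathrm{Unif}}N_m=
\begin{cases}
\dfrac{2D}{m+1}+2h_{m+1}-3,&m\le D-1,\\[2mm]
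2h_D-1,&m\ge D-1.
\end{cases}
$$

**Proof.** In an interval order, one side of every target is empty.

In any order, positions $1$ and $D$ have infinite span. Two consecutive positions counted by $N_m$ are at most $m$ apart, since otherwise the first position revealed between them would also be counted. This gives the lower bound on $N_m$. In (2), only position $1$ and the jump targets are counted, so the bound is attained.

For $l<t<r$ with $r-l=k$, the positions $l,r$ are the nearest revealed neighbors of $t$ exactly when they come first among $l,\dots,r$ and $t$ comes third. This has probability $2/((k+1)k(k-1))$. There are $(D-k)(k-1)$ such triples. Hence

$$
\mathbb E_{\mathrm{Unif}}N_m=D-\sum_{k=2}^{\min(m,D-1)}\frac{2(D-k)}{k(k+1)},
$$

which gives the stated formula. ∎

In (2), each filled-in position forms an inversion only with the jump target that closes its block. There are at most $D-1$ inversions, so Kendall's $\tau$ with $\rho$ is at least $1-4/D$.

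**Corollary A.1 (Table 1).** *In Theorem A.1, suppose also that $d=V^{o(1)}$ and $D\ge L^2$. With probability $1-o(1)$, every interval order has loss $L-o(1)$, and*

$$
R_C(P,\mathrm{Unif})=(2+o(1))\log d,\qquad
\min_\pi R_C(P,\pi)=(1+o(1))\log d,\qquad
\frac{H(P)}D=(1+o(1))\log d.
$$

*Two features suffice for the upper bounds.*

**Proof.** Both $m$ and $m'$ equal $(1+o(1))L/\log d$ and tend to infinity. Also $h_{m'+1}L/D=o(1)$. The claims about losses follow from (A.3) and Lemma A.3.

The entropy per variable is at most the minimum loss. It is at least $H(X_2\mid X_1)\ge(1-\varepsilon)(1-u_1)\log d$, because entropy is concave and $T_0=1/d$ on $1$-unique pairs. ∎

### A.5 Sharpness in the ratio and in the width

**Proposition A.1 (largest possible reversal).** *Inequality (3) holds for every stationary reversible chain, every width, and every $D\ge2$. For fixed $C\ge2$ and $D$, its constant cannot be reduced, even for full-support chains.*

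**Proof.** Put $\lambda=(2h_D-1)/D\le1$. Fix a head, and let $\ell_0=\ell_\theta(\infty,\infty)$ and $\ell_1=\ell_\theta(1,\infty)\le\ell_0$. By Lemma A.3, a random order has $\lambda D$ infinite spans in expectation. The first prediction costs $\ell_0$, and every other infinite span costs at least $\ell_1$. The expected total loss is therefore at least

$$
\ell_0+(\lambda D-1)\ell_1\ge\lambda\bigl(\ell_0+(D-1)\ell_1\bigr).
$$

The last bracket is the total loss of this head in the chain order, which proves (3).

For sharpness, let $d$ be the least even integer with $d\ge Q$, and let $V\to\infty$. Eventually $m\ge D-1$. Theorem A.1 then gives $R_C(P,\rho)=L-o(1)$ and $R_C(P,\mathrm{Unif})=\lambda L+o(1)$. ∎

**Proposition A.2 (the chain order needs width of order $d$).** *Let $d\le V$ be even and $C\ge1$. With probability $1-o(1)$ as $V\to\infty$, every interval order on the sparse walk satisfies*

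$$
R_C(P,\pi)\ge\left(1-\frac{14(C+2)}d\right)L-3.
$$

*For each fixed graph and $D$, $R_{2d}(P,\rho)-H(P)/D\to0$ as $\varepsilon\to0$.*

**Proof.** Put $k=C+2$. We may assume $k\le d/14$. Given one-step predictions $q_a\in\mathcal E_\theta$, the matrix $z_{ax}=\log(Vq_a(x))$ has rank at most $k$. Its entries are thus quadratic polynomials in $2kV$ parameters.

The table $f_{ax}=\max(0,\lceil z_{ax}\rceil)$ is determined by the signs of $z_{ax}-n$ for integers $0\le n\le L$. These are at most $V^3$ polynomials, so at most $V^{6kV}$ tables occur for large $V$. Each satisfies $\sum_xe^{f_{ax}}\le(1+e)V$. For a fixed table and a uniform permutation $\sigma$,

$$
\mathbb E\exp\sum_af_{a,\sigma(a)}\le\frac{((1+e)V)^V}{V!}\le e^{2.4V}.
$$

Apply Markov's inequality separately to the $d/2$ independent permutations with $s>0$ and to those with $s<0$. A union bound shows that, with probability at least $1-2V^{-kV}$, every table satisfies

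$$
\sum_s\sum_af_{a,\sigma_s(a)}\le2.4\,dV+14kVL.
$$

Since $z\le f$, the one-step loss under $T_0$ is at least $L-2.4-14kL/d$. Smoothing lowers this bound by at most $\varepsilon L$. The first variable costs at least $L$, so the first claim follows.

For the second claim we use the classical cyclic-polytope head $U_x=(x,x^2,\dots,x^{2d})$, $b=0$. Let $g_a$ be a polynomial of degree below $d$ that interpolates $\log T_0(a,\cdot)$ on its support $B_a$. The logits $g_a(x)-\kappa\prod_{y\in B_a}(x-y)^2$ give distributions that converge to $T_0(a,\cdot)$ as $\kappa\to\infty$. The feature $\phi=0$ gives the initial law. Choose $\kappa$ large and then let $\varepsilon\to0$. ∎

**Proposition A.3 (exact representation favors the chain).** *If a head represents a full-support stationary reversible chain exactly in some order, it also does so in the chain order.*

**Proof.** Let $\nu$ and $T$ be the stationary law and the transition matrix, and assume $D\ge2$. Modulo constants, the vectors $\log q$ with $q\in\mathcal E_\theta$ form an affine space. The first prediction places $\log\nu$ in this space. It suffices to show that the space contains every $\log T(a,\cdot)$.

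This is immediate if the last position revealed is $1$ or $D$. Otherwise, condition on both of its neighbors being equal to $a$. Its conditional law is proportional to $T(a,x)T(x,a)$, and hence to $T(a,x)^2/\nu(x)$. So the space contains $2\log T(a,\cdot)-\log\nu$. The midpoint of this vector and $\log\nu$ is $\log T(a,\cdot)$. ∎

### A.6 The Spectral Teacher under idealized attention

OrderGPT lets $A_{tu}$ be the mean attention from target $t$ to position $u$, conditional on $u$ being revealed before $t$. It sets $W_{tu}=\sqrt{A_{tu}A_{ut}}$ and sorts a Fiedler vector of the Laplacian $\Lambda$ of $W$.

**Proposition A.4 (the Teacher returns the chain).** *Let $D\ge3$. Suppose each prediction puts attention $1/2$ on the nearest revealed position on each side, or on the start token if that side is empty. Let orders be drawn from $(1-\gamma)\mathrm{Unif}+\gamma\rho$, with $0\le\gamma<1$. Then the Fiedler eigenvalue is simple, and sorting its eigenvector gives $\rho$ or its reversal.*

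**Proof.** Under a uniform order, a position at distance $k$ from $t$ is the nearest revealed one on its side with probability $1/(k(k+1))$. It precedes $t$ with probability $1/2$. Hence

$$
A_{t,t+k}=\frac1{k(k+1)},\qquad
A_{t+k,t}=\frac1{1+\gamma}\left(\frac{1-\gamma}{k(k+1)}+\gamma\mathbf 1\{k=1\}\right).
$$

Thus $W_{tu}$ is a strictly decreasing function of $|t-u|\ge1$.

We finish with the Perron–Frobenius argument of Atkins, Boman and Hendrickson (1998). In the coordinates $z_{k+1}-z_k$, the action of $\Lambda$ modulo constants is a matrix $G$ with eigenvalues $\lambda_2(\Lambda),\dots,\lambda_D(\Lambda)$. Applying $\Lambda$ to the indicator of $\{l+1,\dots,D\}$ gives

$$
G_{kl}=\sum_{u>l}(W_{ku}-W_{k+1,u})\quad(l>k),\qquad
G_{kl}=\sum_{u\le l}(W_{k+1,u}-W_{ku})\quad(l<k).
$$

All these entries are negative, so $cI-G$ is entrywise positive for large $c$. The smallest eigenvalue of $G$ is therefore simple and has a positive eigenvector. Equivalently, the Fiedler vector is strictly monotone. ∎

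### A.7 Minimax regret

**Theorem A.2 (optimality of random order).** *Let regret be defined by (4).*

*(a) For every width $C$ and every Markov chain $P$ on $[V]^D$,*

$$
\operatorname{Reg}_C(P,\mathrm{Unif})\le\frac{D-1}{2D}L.
$$

*Now fix $C\ge2$, and let $V\to\infty$ with $D\ge L^2$.*

*(b) There are two full-support, possibly time-inhomogeneous Markov chains $P,P'$, related by a separate bijection of each variable's symbols, such that every $\mu$ satisfies*

$$
\max\{\operatorname{Reg}_C(P,\mu),\operatorname{Reg}_C(P',\mu)\}\ge(\tfrac12-o(1))L.
$$

*In particular, every label-free rule has at least this worst-case regret.*

*(c) There is a full-support stationary reversible chain with $\operatorname{Reg}_C(P,\rho)=(1-o(1))L$.*

**Proof: the upper bound.** Fix an order $\pi$ and a width-$C$ head $(U,b)$. The width-$(C+1)$ head $([U\ b],0)$ can make all of its predictions, and it can also predict uniformly.

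Let $(i,j)$ be the gaps of $t$ under $\pi$. Call $t$ *bad* if its left gap under the random order exceeds $i$, or its right gap exceeds $j$. At a position that is not bad, monotonicity in the gaps shows that the new head does at least as well as the old head does under $\pi$. At a bad position it pays at most $L$.

Put $g(k)=1/(k+1)$ and $g(\infty)=0$. For finite $i$, the left gap exceeds $i$ exactly when $t$ precedes all of $t-i,\dots,t-1$, and the right side is symmetric. Inclusion–exclusion gives

$$
\Pr(t\text{ is bad})=g(i)+g(j)-g(i+j). \tag{A.6}
$$

For $S=\{s_1<\dots<s_r\}$, define $\Psi(S)=\sum_{a<r}g(s_{a+1}-s_a)$. The right side of (A.6) is the increase in $\Psi$ when $\pi$ reveals $t$, including when a gap is infinite. The expected number of bad positions is therefore $\Psi([D])=(D-1)/2$. This proves (a).

**Two indistinguishable chains.** Put $K=\lceil L^2\rceil$, $n=\lfloor V/K^2\rfloor$ and $N=nK$, so that $\log N=(1-o(1))L$. Identify $[N]\times[K]$ with a subset of $[V]$.

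Let $Z$ be uniform on $[n]$ and let $\xi_0,\dots,\xi_D$ be uniform on $[K]$, all independent. For bijections $\tau_t:[n]\times[K]\to[N]$ chosen below, set

$$
X_t=\bigl(\tau_t(Z,\xi_{t-1}),\,\xi_t\bigr),\qquad
X'_t=\bigl(\tau_t(Z,\xi_t),\,\xi_{t-1}\bigr).
$$

Both are bijective encodings of the Markov chain $(Z,\xi_{t-1},\xi_t)$. Their laws $P,P'$ are thus Markov and differ only by renaming symbols. We restore full support at the end.

**The good orders.** Given $X_{t-1}$, the first coordinate of $X_t$ is known and the second is uniform. Embed the first coordinate on a circle, put unused symbols at its center, and take $b=0$. Letting the feature norm grow, and predicting $X_1$ uniformly, gives

$$
R_2(P,\rho)\le\log K+L/D=o(L).
$$

The same bound holds for $P'$ in the reversed order.

**Choosing the bijections.** Let $p_{t,z}$ be uniform on $\tau_t(\{z\}\times[K])$. For each family $\mathcal H$ given by Lemma A.1 for width $C+1$ on $[N]$, put

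$$
\Phi_{\mathcal H}=\frac1{Dn}\sum_{t,z}\delta_{\mathcal H}(p_{t,z}).
$$

Draw the $\tau_t$ independently and uniformly. Lemma A.1(b) gives $\mathbb E\Phi_{\mathcal H}\le\sqrt{(C+3)L/K}=o(1)$.

A transposition changes at most two of the $p_{t,z}$, each by $1/K$ in total variation. It therefore changes $\Phi_{\mathcal H}$ by at most $2/(DN)$. By (A.2), an upward deviation of $4(C+3)\sqrt{(\log N)/D}=o(1)$ has probability at most $N^{-2(C+3)^2N}$. There are at most $N^{(C+3)^2N}$ families, so we can fix bijections with $\max_{\mathcal H}\Phi_{\mathcal H}=o(1)$.

**The cost of a missing neighbor.** Let $F(\pi)$ count the positions $t$ for which $t-1$ is not revealed before $t$, including $t=1$. At such a position, the revealed variables of $P$ are functions of $Z$ and $(\xi_u)_{u\ne t-1}$. Give all of these to the predictor. If $Z=z$ and $\xi_t=y$, the target then has law $p_{t,z}$ on the slice $[N]\times\{y\}$.

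Restricting a width-$(C+1)$ head to this slice and renormalizing can only reduce its loss. By Lemma A.1(a), the loss is at least

$$
\log N-\frac1N-2\delta_{\mathcal H_y}(p_{t,z})\log N,
$$

where $\mathcal H_y$ depends only on the head and on $y$. Average over the independent uniform values $z,y$, and sum over the positions counted by $F(\pi)$. Discrepancies are nonnegative, so their sum over these positions is at most their sum over all positions. We obtain

$$
R_{C+1}(P,\mu)\ge\frac{\mathbb E_\mu F}{D}L-o(L).
$$

The same argument applies to $P'$ and the count $F'(\pi)$ of positions $t$ for which $t+1$ is not revealed before $t$, including $t=D$. Each adjacent pair contributes to exactly one of the two counts, so $F+F'=D+1$. One of the two regrets is therefore at least $(\frac12-o(1))L$.

**Full support.** Let unused symbols jump uniformly. Mix the initial law and each transition with weight $\varepsilon'$ of the uniform distribution on $[V]$. This operation commutes with the renaming, which we extend by the identity on unused symbols.

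The new laws dominate $(1-\varepsilon')^D$ times the old ones, which preserves the lower bounds for small $\varepsilon'$. They also converge to the old laws as $\varepsilon'\to0$, which preserves the upper bounds once a near-optimal predictor with finite logits is fixed. This proves (b).

**The chain order.** Apply Corollary A.1 at width $C+1$, with $d$ the least even integer at least $(C+1)^3L^{17}$. Then $R_{C+1}(P,\rho)=L-o(1)$, while $\min_\pi R_C(P,\pi)\le\min_\pi R_2(P,\pi)=O(\log L)$. This proves (c). ∎

## B Extended Related Work

**Order and dependency structure.** Shi et al. (2026) find that sequential generation wins on a linear dynamical system and that random order wins once its coordinates are shuffled. They explain this through estimation from finite data. On our sparse walks the coordinates are not shuffled and data are unlimited, yet random order wins. Zhang et al. (2026) compare orders under an assumed model of local prediction error, whereas we derive the error from the output class. Bachmann and Nagarajan (2024) exhibit failures of next-token prediction on a graph task that arise from training. Ours persist under optimal fitting.

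**The softmax bottleneck.** Yang et al. (2018) identified the rank constraint, and Rauh (2011) studies worst-case divergence from exponential families of a given dimension. It is known that two features can select any one token; see, for example, Godey and Artzi (2026). Zucchet, Lee and Linderman (2026) show that representing all distributions of support size $k$ requires width proportional to $k$. They use neighborly polytopes for this and sign-pattern counting for storage capacity. Proposition A.2 is a cross-entropy analogue of these results for one random graph. Theorem A.1 additionally controls two-sided conditionals, which number up to $V^2$ for each pair of gaps and all depend on the same graph. That control is what allows different orders to be compared.

**Anchors and infilling.** Revealing selected tokens first and filling in the rest is an established idea. Rout et al. (2025) choose anchors by their importance. Bansal et al. (2026) use random walks on graphs to study bisection samplers for parallel decoding. Our predictions are sequential, and the benefit of the anchored order comes from the narrow output layer.
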